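# The false-positive rate of causal feature selection when a feature can learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Mastakouri, Schölkopf and Janzing declare a feature $M$ with previous state $P$ a cause of a response $R$ if $M\not\perp\!\!\!\perp R$ and $P\perp\!\!\!\perp R\mid M$. We ask how reliable this rule, or any replacement, can be when a feature that affects nothing learns from earlier trials. We consider finite-valued variables with positive, non-degenerate laws. The pair $(P,R)$ and the hidden variables are i.i.d. from a smooth model, such as a DAG, and false positives are averaged over its parameters.

We first construct learners that no test ignoring the order of the trials can distinguish from true causes. We then prove that every test with locally uniform power has false-positive probability at least $N^{-\gamma-o(1)}$ after $N$ trials, where $\gamma$ is given by an explicit convex program. A single test, which does not know the hidden graph, attains this exponent. The exponent vanishes exactly when the hidden variables allow the law of $(P,R)$ to be estimated at least as precisely as a true cause would. This already happens with one binary confounder.

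## 1 Introduction

Constraint-based causal inference treats an observed conditional independence (CI) as evidence about the causal graph. The usual justification is that accidental independences require finely tuned parameters [3]. In large graphs, however, many parameter values come close to such accidents [4], which favours methods that use few variables at a time. One such method is the rule of Mastakouri, Schölkopf and Janzing [1], a relative of Cooper's local causal discovery [2]. It needs one CI test per feature, with one conditioning variable.

The rule was designed for brain recordings, whose trials are not independent. In [1], this is addressed by a heuristic argument with a hidden time variable, which suggests that dependence between trials can hide causes but cannot create false ones. That argument needs the pooled distribution to remain faithful. A brain, however, learns from earlier responses, and learning can perform the fine tuning that chance would not.

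Here we determine the cost of this possibility for finite-valued variables. We allow the mechanism of a non-causal feature to be an arbitrary learning algorithm, while its environment remains i.i.d. and generic. Tests that pool the trials, including that of [1], can then be fooled completely (Theorem 1). Some information survives in the order of the trials. A true CI makes the law of $(P,R)$ easier to estimate, and a learner cannot reliably imitate a precision that it does not possess. We turn this observation into a lower bound for all tests (Theorem 2) and a matching algorithm (Theorem 3).

## 2 Methods

### 2.1 Definitions and notations

Let $H$ collect the hidden variables, and write
$$Y=(P,R),\qquad Z=(P,M,R),\qquad X=(P,R,H).$$
Let $e(Y)\in\{0,1\}^d$ list the indicators of all values of $Y$ but one. We identify the law of $Y$ with $\theta=\mathbb E\,e(Y)$. Its Fisher information is $F_\theta=\operatorname{Cov}(e(Y))^{-1}$. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. A *contraction* is a matrix of operator norm at most one.

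**Models.** A *model* is a smooth embedded manifold of strictly positive laws of $X$, or of $Z$. At a law $\pi$ in a model, let $\psi_\pi$ be the $L^2(\pi)$ projection of $e(Y)-\theta$ onto the space of scores. Then $\Sigma_\pi=\operatorname{Cov}(\psi_\pi)$ is the Cramér–Rao bound for $\theta$. We call $\pi$ *regular* if $\Sigma_\pi$ is invertible, and define its *surplus information* as
$$A_\pi=\Sigma_\pi^{-1}-F_\theta\succeq0 .$$

The differential of $\theta$ maps a score $s$ to $\mathbb E[\psi_\pi s]$. Hence near a regular $\pi$ there are *adapted coordinates* $\vartheta=(\theta,\eta)$, in which the $\theta$-score at $\pi$ is $\Sigma_\pi^{-1}\psi_\pi$ and is orthogonal to the $\eta$-scores. At $\pi$, the $\theta$-score of the conditional law given $Y$ therefore has covariance $A_\pi$ and is also orthogonal to the $\eta$-scores.

We use two kinds of model.

- **Chains** are the positive laws $q$ of $Z$ with $P\perp\!\!\!\perp R\mid M$. Their scores are the centred sums $f(P,M)+g(M,R)$, so
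$$\psi_q=\mathbb E[e(Y)\mid P,M]+\mathbb E[e(Y)\mid M,R]-\mathbb E[e(Y)\mid M]-\theta. \tag{1}$$
A chain is regular if, for example, the matrix $q(m\mid p)$ is square and invertible, because $q(r\mid m)$ can then be solved for smoothly in terms of $\theta$.
- **Environments** are the laws $\tau$ in a model $\mathcal T$ for $X$. The main example is the set of positive laws Markov to a DAG in which $R$ is a sink and $P\to R$ is an edge. All such laws are regular. Indeed, a function $f(Y)$ orthogonal to all scores is orthogonal to the score $f-\mathbb E[f\mid \mathrm{pa}(R)]$, so it does not depend on $R$. The same argument at $P$ shows that it is constant.

**The exponent.** A regular chain $q$ and a regular environment $\tau$ are *matched* if they give $Y$ the same law. Choose matrices with $L^\top L=A_q$ and $L'^\top L'=A_\tau$, and set
$$\boxed{\ \gamma(q,\tau)=\tfrac12\min_{C\text{ a contraction}}\big|(L-CL')\,\Sigma_q^{1/2}\big|^2 .\ } \tag{2}$$
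We will use the elementary fact
$$L_1^\top L_1\preceq L_2^\top L_2\iff L_1=CL_2\ \text{ for some contraction }C. \tag{3}$$
For the forward direction, put $C(L_2v)=L_1v$ and extend by zero. By (3), $\gamma$ does not depend on the choice of $L$ and $L'$, and
$$\gamma(q,\tau)=0\iff\Sigma_\tau\preceq\Sigma_q .$$
Moreover, $\gamma$ is continuous and is invariant under invertible linear changes of $e(Y)$.

**The chain estimator.** Let $\mu_k$ be the empirical law of $Z_1,\dots,Z_k$. With $0/0=0$, put
$$\hat\theta_k(p,r)=\sum_m\frac{\mu_k(p,m)\,\mu_k(m,r)}{\mu_k(m)},\qquad x_k=\hat\theta_k-\theta .$$

### 2.2 Formal problem description

A test, possibly randomised, observes $Z_1,\dots,Z_N$ and either *accepts* $M$ as a cause or does not.

**Assumption (1).** *All variables take finitely many values, and each of $P,M,R$ takes at least two.*

**Assumption (2).** *The causes to be detected are mechanisms $P\to M\to R$ whose trials are i.i.d. from a regular chain $q$.* The acceptance probability is the *power* at $q$.

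**Assumption (3).** *For a non-cause, an environment $\tau$ is drawn once from a prior with a density on $\mathcal T$. Given $\tau$, the $X_k$ are i.i.d. with law $\tau$.*

**Assumption (4).** *A non-cause is a learner: $M_k$ is a function of $X_1,\dots,X_k$ and of private randomness that is independent of $\tau$ and of all $X_j$.* The learner may know $N$ and the prior.

A learner has no effect on $P$, $H$ or $R$ in any trial. Its access to $R_k$ represents a hidden cause of the response that precedes $M_k$. Lemma 4 shows that a noisy hidden cause suffices for every learner we construct, so no arrow points backwards in time.

The *false-positive probability* $\alpha_N$ of a test is the supremum, over learners, of its acceptance probability averaged over the prior. Some such averaging is needed even for i.i.d. data [5].

Given a matched pair $(q_0,\tau_0)$, we write $\tau_\vartheta$ for the environments in adapted coordinates around $\vartheta_0=(\theta_0,\eta_0)$. We write $q_\theta$ for the chains obtained by varying only $\theta$ in adapted coordinates at $q_0$.

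### 2.3 Tests that pool the trials

A test is *order-blind* if its acceptance probability depends on the data only through $\mu_N$.

**Theorem 1.** *Assume 1–4, and let $(q_0,\tau_0)$ be matched. Let the prior be uniform on a product of sufficiently small closed balls $\mathcal B\times\mathcal B'$ around $(\theta_0,\eta_0)$. For every $N$ there is a learner for which the law of $\mu_N$ is within total variation $O(N^{-1/6})$ of its law under the true cause $q_\theta$, with $\theta$ uniform on $\mathcal B$.*

*In particular, an order-blind test with power at least $\beta$ at all these chains has $\alpha_N\ge\beta-O(N^{-1/6})$.*

*Proof.* Let $\tilde\theta_k$ be the projection onto $\mathcal B$ of $k^{-1}\sum_{i\le k}e(Y_i)$, with $\tilde\theta_0=\theta_0$. Then $\mathbb E|\tilde\theta_k-\theta|^2\le1/k$. Put $l=\lceil N^{2/3}\rceil$ and $n=N-l$.

For $k\le n$, the learner draws $M_k$ from $q_{\tilde\theta_{k-1}}(\cdot\mid Y_k)$. After trial $n$, it draws $\theta^*$ from the posterior of $\theta$ given $Y_{1:n}$. It privately assigns to every past and future trial an independent virtual value $M_k^*\sim q_{\theta^*}(\cdot\mid Y_k)$.

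Let $\Delta_k(y,m)$ be the actual count of $(y,m)$ after $k$ trials minus the virtual count. Note that $\sum_m\Delta_k(y,m)=0$. For $k>n$, if $\Delta_{k-1}(Y_k,M_k^*)>0$, then with probability $1/2$ the learner outputs some $m'$ with $\Delta_{k-1}(Y_k,m')<0$. In all other cases it outputs $M_k^*$.

*The virtual record resembles a true cause.* If $\theta^*$ were replaced by $\theta$, this record would be i.i.d. from $q_\theta$. The Kullback–Leibler divergence of the law of $(Y_{1:N},\theta)$ from that of $(Y_{1:N},\theta^*)$ is
$$I(\theta;Y_{n+1:N}\mid Y_{1:n})\le l\,\mathbb E\,\mathrm{KL}(\theta\,\|\,\tilde\theta_n)=O(l/n).$$
By Pinsker's inequality, the replacement costs $O(N^{-1/6})$ in total variation.

*The two tables end up equal.* After $n$ trials, the actual table differs from $nq_\theta$ in expected norm by
$$O\Big(\sqrt n+\sum_{k<n}\mathbb E|\tilde\theta_k-\theta|\Big)=O(\sqrt n).$$
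The pair $(Y_{1:n},\theta^*)$ has the law of $(Y_{1:n},\theta)$. Hence the virtual table differs from $nq_{\theta^*}$ by $O(\sqrt n)$ in expected norm, and $\mathbb E|\theta^*-\theta|=O(n^{-1/2})$. Thus $\mathbb E\|\Delta_n\|_1=O(\sqrt n)$.

After trial $n$, $\|\Delta_k\|_1$ never increases. While it is nonzero, it falls by $2$ with probability at least a constant $c>0$ in each trial. Therefore $2cl\Pr(\Delta_N\neq0)\le\mathbb E\|\Delta_n\|_1$, which gives $\Pr(\Delta_N\ne0)=O(N^{-1/6})$. $\square$

The algorithm of [1] is order-blind, so Theorem 1 applies to it. The theorem of [1], which assumes faithful i.i.d. data, is unaffected. Its heuristic extension to dependent trials does not cover learning.

### 2.4 A lower bound for every test

**Theorem 2.** *Assume 1–4. Let $(q_0,\tau_0)$ be matched, and let the prior density be bounded away from zero near $\tau_0$. Suppose that, for all large $N$, a test has power at least $\beta>0$ at every chain in a fixed neighbourhood of $q_0$. Then*
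$$\alpha_N\ge N^{-\gamma(q_0,\tau_0)-o(1)} .$$

The learner below transfers the information in the hidden variables of one block of trials into its outputs in the next block, disguised as sampling noise.

*Proof.* Fix $\delta\in(0,1/10)$. All estimates are uniform over $V_N=\{\vartheta:|\vartheta-\vartheta_0|\le N^{-\delta}\}$. Implicit constants may depend on $\delta$, but $K_0$ and $K_1$ do not.

Let the vector $\mathbf b_\theta(y,m)$ list an orthonormal basis of $\{f\in L^2(q_\theta):\mathbb E[f\mid Y]=0\}$, chosen smoothly in $\theta$ by Gram–Schmidt. Define $\mathbf c_\vartheta(y,h)$ in the same way for $\tau_\vartheta$. At the base point, put
$$L=\mathbb E\big[\mathbf b\,\nabla_\theta\log q_\theta(M\mid Y)^\top\big],\qquad (L',L'')=\mathbb E\big[\mathbf c\,\nabla_{(\theta,\eta)}\log\tau_\vartheta(H\mid Y)^\top\big].$$
Then $L^\top L=A_{q_0}$, $L'^\top L'=A_{\tau_0}$ and $L'^\top L''=0$. Choose a minimiser $C_0$ in (2) that vanishes on the orthogonal complement of the range of $L'$, so that $C_0L''=0$. Put $C=(1-\delta)C_0$.

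**Step 1: the learner.** Let $t_j=\lfloor N^\delta(1+\delta)^j\rfloor$. Block $j$ consists of the $n_j=t_{j+1}-t_j$ trials after trial $t_j$. We run blocks $0,\dots,J$, where $J=O(\log N)$ is the first index with $t_{J+1}\ge N$. The test sees only the first $N$ trials.

The learner privately *marks* each trial independently with probability $\delta$. Up to trial $t_1$ it draws $M_k$ from $q_{\theta_0}(\cdot\mid Y_k)$. For each block $j\ge1$ it proceeds as follows.

1. It forms $\hat\vartheta_j=(\hat\theta_{t_j},\hat\eta_j)$. Here $\hat\eta_j$ is the $\eta$-coordinate of an environment nearest to the empirical law of $X$ on the marked trials so far, among those with parameter in a fixed small closed ball around $\vartheta_0$. If $\hat\vartheta_j$ is undefined or outside this ball, it uses $\vartheta_0$. Write $\hat\theta$ for the first component.
2. Let $n_j''$ be the number of unmarked trials in block $j-1$. With a fresh standard Gaussian vector $\zeta_j$, it computes
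$$G_j=\frac{C}{\sqrt{n_j''}}\sum_{k\text{ unmarked in block }j-1}\mathbf c_{\hat\vartheta_j}(Y_k,H_k)+(\mathrm{Id}-CC^\top)^{1/2}\zeta_j .$$
The first term is zero if $n_j''=0$.
3. Put $n_j'=(1-2\delta)n_j$. A *stock* $\mathbf m$ consists of $\lfloor n_j'\theta_0(y)\rfloor$ values $m_{y,i}$ for each $y$. Under the law $\nu_{\theta'}$, these are independent with $m_{y,i}\sim q_{\theta'}(\cdot\mid y)$. Consider the channel
$$\mathbf m\ \longmapsto\ G=\sqrt{\frac{1-\delta}{n_j'}}\ \sum_{y,i}\mathbf b_{\hat\theta}(y,m_{y,i})+\sqrt\delta\,\zeta, \tag{4}$$
where $\zeta$ is standard Gaussian. Let $f_j$ be the density of $G$ when $\mathbf m\sim\nu_{\hat\theta}$. The learner draws a stock from the resulting conditional law of $\mathbf m$ given $G=G_j$.
4. In each unmarked trial of block $j$, it outputs the next unused stock value with label $Y_k$. If none remains, or if the trial is marked, it makes a fresh draw from $q_{\hat\theta}(\cdot\mid Y_k)$.

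**Step 2: a change of measure.** The law $\mathbb P_\vartheta$ of this process can be generated in stages. Stage $0$ generates all $Y_k$, all marks, the outputs up to trial $t_1$, and every $H_k$ that appears in none of the sums defining the $G_j$. Stage $j\ge1$ generates, in order:

- $G_j$, whose conditional density we call $p_j$;
- the unmarked $H_k$ of block $j-1$;
- the stock and the fresh draws of block $j$.

This order is legitimate because earlier stages do not use these $H_k$. Given the earlier stages, they are independent with laws $\tau_\vartheta(\cdot\mid Y_k)$.

Define a second law $\mathbb Q_\vartheta$ by three changes. Initial outputs and fresh draws come from $q_\theta(\cdot\mid Y_k)$. Each stock is drawn first, from $\nu_\theta$. Then $G_j$ is obtained from it through (4). The conditional law of the unmarked $H_k$ given $G_j$ and the earlier stages is unchanged.

Which stock value is used in which trial depends only on the $Y_k$ and the marks. So under $\mathbb Q_\vartheta$ the $Z_k$ are exactly i.i.d. from $q_\theta$. The density of the channel cancels in the likelihood ratio, leaving
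$$\Lambda:=\log\frac{d\mathbb Q_\vartheta}{d\mathbb P_\vartheta}=\sum_{\text{draws }(y,m)}\log\frac{q_\theta(m\mid y)}{q_{\theta'}(m\mid y)}+\sum_{j=1}^J\log\frac{f_j(G_j)}{p_j(G_j)} . \tag{5}$$
The first sum covers initial outputs, stock values and fresh draws, and $\theta'$ is the parameter the learner uses for each. The initial outputs contribute $O(t_1N^{-\delta})=O(1)$.

**Step 3: the size of $\Lambda$.** We work under $\mathbb Q_\vartheta$. Put $\ell=(\log N)^{1/4}$. By Hoeffding's inequality, Lemma 1 and a union bound over blocks, the following hold with probability $1-o(1)$.

- (a) In every block, the fraction of trials with $Y=y$ is $\theta_0(y)+O(N^{-\delta/3})$. The fraction that are also unmarked is $(1-\delta)\theta_0(y)+O(N^{-\delta/3})$. In particular, every stock is used up.
- (b) For every $j$, $|\hat\vartheta_j-\vartheta|\le\ell\,t_j^{-1/2}$.

Condition (a) and the $j$th inequality in (b) are decided before stage $j$. Suppose that they hold, condition on the earlier stages, and abbreviate $x=x_{t_j}$.

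The densities $f_j$ and $p_j$ have covariance $\mathrm{Id}+O(N^{-\delta/3})$, and $f_j$ has mean zero. Expand $\tau_\vartheta(h\mid y)$ around $\hat\vartheta_j$ and use $CL''=0$. This shows that $p_j$ has mean $a_j+O(N^{-\delta/4})$, where
$$a_j=-\sqrt{n_j''}\,CL'x=O(\ell).$$
With $\varphi$ the standard Gaussian density, Lemma 2 gives, uniformly in the argument,
$$f_j=\varphi+O(N^{-\delta/4}),\qquad p_j=\varphi(\cdot-a_j)+O(N^{-\delta/4}).$$

Similarly, expanding $q_\theta(m\mid y)$ around $\hat\theta$ shows that under $\mathbb Q_\vartheta$ the vector $G_j$ has conditional mean
$$-\sqrt{(1-\delta)n_j'}\,Lx+O(N^{-\delta/4}).$$
Its fluctuations are sub-Gaussian with a bounded constant. Hence $\max_j|G_j|=O(\ell)$ with probability $1-o(1)$. Both Gaussian densities are then at least $N^{-o(1)}$ at $G_j$, so
$$\log\frac{f_j(G_j)}{p_j(G_j)}=-\langle a_j,G_j\rangle+\tfrac12|a_j|^2+O(N^{-\delta/5}).$$

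Let $\Lambda_j$ be the contribution of the draws of block $j$ to (5), plus $-\langle a_j,G_j\rangle+\frac12|a_j|^2$. By (a) and the second-order expansion of the Kullback–Leibler divergence, the draws contribute $\frac12n_j|Lx|^2+O(N^{-\delta/4})$ in conditional mean. For large $N$, both $n_j'/n_j$ and $n_j''/n_j$ lie within $3\delta$ of $1$. The conditional mean of $\Lambda_j$ is therefore at most
$$\tfrac12n_j|(L-C_0L')x|^2+K_0\delta\,n_j|x|^2+O(N^{-\delta/5}).$$
Its conditional variance is $O(\ell^2)$.

Multiply each centred $\Lambda_j$ by the indicator of the conditions imposed before stage $j$. The sum is a martingale with variance $O(\ell^2\log N)$, so it is $o(\log N)$ in probability. Now apply Lemma 1 with weights $w_{t_j}=n_j/t_j$, whose sum is at most $\log N$ for large $N$. By (2),
$$\mathbb Q_\vartheta\big(\Lambda\le(\gamma+K_1\delta)\log N\big)\to1,\qquad\gamma=\gamma(q_0,\tau_0).$$

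**Step 4: conclusion.** The test accepts with $\mathbb Q_\vartheta$-probability at least $\beta$. Hence
$$\mathbb P_\vartheta(\text{accept})\ge(\beta-o(1))\,N^{-\gamma-K_1\delta}.$$
The prior mass of $V_N$ is at least a constant times $N^{-\delta\dim\mathcal T}$, and $\delta$ is arbitrary. $\square$

### 2.5 A test that attains the bound

The test checks the CI, and then checks that $\hat\theta_k$ was as precise throughout the experiment as the CI predicts.

---

**Algorithm 1:** Test one feature.

**Input:** $Z_1,\dots,Z_N$ in their recorded order, and a compact set $\mathcal Q$ of regular chains to be detected.

Put $\bar\theta=N^{-1}\sum_{k\le N}e(Y_k)$, $k_0=\lceil\log^4N\rceil$ and $k_1=\lfloor N/\log^4N\rfloor$. Below, $k$ ranges over $k_0\le k<k_1$.

**Accept** if some $q\in\mathcal Q$ satisfies all of the following:

1. $|\mu_N-q|\le N^{-1/2}\log N$;
2. $\max_k|\hat\theta_k-\bar\theta|\le1/\log N$;
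3. $\big|\sum_k(\hat\theta_k-\bar\theta)(\hat\theta_k-\bar\theta)^\top-\Sigma_q\log N\big|\le(\log N)^{3/4}$;
4. $\big|\sum_k(e(Y_{k+1})-\bar\theta)(\hat\theta_k-\bar\theta)^\top\big|\le(\log N)^{3/4}$.

---

**Theorem 3.** *Assume 1–4. The power of Algorithm 1 tends to one uniformly on $\mathcal Q$. For every model $\mathcal T$, and every prior with bounded density supported on a compact set $\mathcal K$ of regular environments,*
$$\alpha_N\le N^{-\gamma^*+o(1)},\qquad\gamma^*=\min\{\gamma(q,\tau):(q,\tau)\in\mathcal Q\times\mathcal K\text{ matched}\}.$$
*If no pair is matched, $\alpha_N$ decays faster than every power of $N$.*

*Proof.* Call an event *negligible* if its probability decays faster than every power of $N$, uniformly over parameters and learners. By Hoeffding's inequality, outside a negligible event we have
$$|\bar\theta-\theta|\le\frac{\log N}{\sqrt N},\qquad\Big|\sum_{i\le n}(e(Y_i)-\theta)\Big|\le\sqrt{k_1}\log N\quad\text{for }n\in\{k_0,k_1\}. \tag{6}$$
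Suppose that (6) holds and that either $\sum_k|x_k|^2$ or $\sum_k|\hat\theta_k-\bar\theta|^2$ is $O(\log N)$. By Cauchy–Schwarz, replacing $\bar\theta$ by $\theta$ then changes the sums in checks 3 and 4 by $O(1)$.

**Step 1: power.** Take the true $q$. Checks 1 and 2 hold with probability $1-o(1)$ by Hoeffding's inequality and Lemma 1. Lemma 1 with $w_k=1/k$ shows that $\sum_kx_kx_k^\top$ is within $O(\sqrt{\log N})$ of $\Sigma_q\log N$ in expected norm. Finally, $\sum_k(e(Y_{k+1})-\theta)x_k^\top$ is a martingale with variance $O(\log N)$. So checks 3 and 4 also hold with probability $1-o(1)$.

**Step 2: localisation.** Consider a learner, and fix $\varepsilon>0$. If the algorithm accepts through $q$ and (6) holds, then the $Y$-marginals of $q$ and $\tau$ differ by $o(1)$. This proves the last assertion of the theorem.

For the main bound, by compactness it suffices to treat one matched pair $(q_0,\tau_0)$, with exponent $\gamma$. We will find neighbourhoods $U$ of $q_0$ and $V$ of $\tau_0$ such that
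$$\Pr\big(\tau\in V,\ (6),\ \text{acceptance through some }q\in U\big)\le N^{-\gamma+2\varepsilon+o(1)}. \tag{7}$$
Change $e(Y)$ linearly so that $\Sigma_{q_0}=\mathrm{Id}$, and use adapted coordinates at $\tau_0$. On the event in (7),
$$\max_k|x_k|=O\Big(\frac1{\log N}\Big),\quad\frac{\sum_kx_kx_k^\top}{\log N}=\Sigma_q+o(1),\quad\frac{\sum_k(e(Y_{k+1})-\theta)x_k^\top}{\log N}=o(1). \tag{8}$$

**Step 3: a family of forecasters.** For an orthogonal projection $\Pi$ and a $d\times d$ matrix $B$, put $\Gamma=\Pi+B(\mathrm{Id}-\Pi)$. Forecast $X_{k+1}$ by
$$\pi_k(y,h)=(\theta+\Pi x_k)(y)\cdot\tau_{(\theta+\Gamma x_k,\,\eta)}(h\mid y),$$
or by the uniform law if either parameter is outside the chart. Since $x_k=\hat\theta_k-\theta$, this forecast depends on $\vartheta$ only through $\omega=((\mathrm{Id}-\Pi)\theta,\eta)$. Put
$$\Lambda_{\Pi,B}=\sum_k\log\frac{\pi_k(X_{k+1})}{\tau_\vartheta(X_{k+1})}.$$
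We claim that, for every real $\lambda$,
$$\Pr\big(\tau\in V,\ (6),\ \Lambda_{\Pi,B}\ge\lambda\log N\big)\le N^{-\lambda-\frac12\operatorname{rank}\Pi+o(1)}. \tag{9}$$

To prove this, define a law $\mathbb Q_\omega$ for the first $k_1$ trials, with the same learner. Draw $X_{1:k_0}$ by choosing a table of counts uniformly and then a sequence with that table uniformly. Afterwards, draw $X_{k+1}$ from $\pi_k$. There are $k_0^{O(1)}=N^{o(1)}$ tables, so
$$\frac{d\mathbb P_\vartheta}{d\mathbb Q_\omega}\le N^{o(1)}e^{-\Lambda_{\Pi,B}}.$$
Given $\vartheta$, the event in (9) thus has probability at most
$$N^{-\lambda+o(1)}\ \mathbb Q_\omega\Big(\Big|\Pi\Big(\theta-\tfrac1{k_1}\textstyle\sum_{i\le k_1}e(Y_i)\Big)\Big|\le Kk_1^{-1/2}\log N\Big),$$
where $K$ is a constant. Integrate over $\Pi\theta$ with $\omega$ fixed. By Fubini's theorem, the last factor integrates to at most the volume of a ball of radius $N^{-1/2+o(1)}$ in dimension $\operatorname{rank}\Pi$. The prior density is bounded, so (9) follows.

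**Step 4: acceptance makes one forecaster succeed.** For a $d\times d$ matrix $W$, define
$$g_{\Pi,B}(W)=\tfrac12\operatorname{tr}(\Pi A_{q_0})+\langle\Gamma,W\rangle-\tfrac12\operatorname{tr}(\Gamma^\top A_{\tau_0}\Gamma). \tag{10}$$
Lemma 3 provides a finite family of pairs $(\Pi,B)$ over which $\max g_{\Pi,B}(W)\ge\gamma-\varepsilon$ for every $W$. We apply it to the unobserved matrix
$$W=\frac1{\log N}\sum_k\nabla_\theta\log\tau_\vartheta(H_{k+1}\mid Y_{k+1})\,x_k^\top .$$
On the event in (7), expand $\Lambda_{\Pi,B}$ to second order in the $x_k$, using (8).

- The first-order terms of the $Y$-marginal sum to $\sum_k\langle F_\theta(e(Y_{k+1})-\theta),\Pi x_k\rangle=o(\log N)$.
- The first-order terms of the conditional law sum to exactly $\langle\Gamma,W\rangle\log N$.
- The remainders sum to $O(\sum_k|x_k|^3)=O(1)$.
- The second-order terms differ from their conditional means by martingale increments bounded by $O(|x_k|^2)$. We have $\sum_k|x_k|^4\le1$ for large $N$. By Hoeffding's exponential supermartingale, the probability that this holds and that the increments sum to more than $(\log N)^{3/4}$ in absolute value is at most $2\exp(-c(\log N)^{3/2})$. This is negligible.
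- If $U$ and $V$ are small enough, the conditional means of the second-order terms sum to within $\frac\varepsilon2\log N$ of $-\frac12[\operatorname{tr}(\Pi F_{\theta_0})+\operatorname{tr}(\Gamma^\top A_{\tau_0}\Gamma)]\log N$.

Since $A_{q_0}=\mathrm{Id}-F_{\theta_0}$, outside a negligible event every pair in the family satisfies
$$\frac{\Lambda_{\Pi,B}}{\log N}+\tfrac12\operatorname{rank}\Pi\ge g_{\Pi,B}(W)-\varepsilon .$$
For some pair, the right side is at least $\gamma-2\varepsilon$. Applying (9) and a union bound proves (7). $\square$

**Corollary.** *Assume 1–4. Let $\mathcal Q$ and $\mathcal K$ be products of small closed balls in adapted coordinates around a matched pair, with the same $\theta$-ball. Let the prior be uniform on $\mathcal K$. For every $\beta\in(0,1)$, the least false-positive probability among tests with power at least $\beta$ on $\mathcal Q$ is $N^{-\gamma^*+o(1)}$.*

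*Proof.* Theorem 3 gives the upper bound. Theorem 2 applies to every matched pair of interior points. These are dense among the matched pairs, and $\gamma$ is continuous. $\square$

## 3 Results

### 3.1 Comparison with features that do not learn

Call a feature *memoryless* if each $M_k$ is drawn from one fixed kernel given $X_k$.

**Proposition.** *In the setting of Theorem 3, let $\mathcal T$ come from a DAG in which $R$ is a sink and $P\to R$ is an edge. Then check 1 alone, which is order-blind, accepts any memoryless feature with probability $O(N^{-1/2}\log N)$.*

*Proof.* Given $\tau$, the $Z_k$ are i.i.d. from some law $\pi$. Outside a negligible event, acceptance puts $\pi$ within $2N^{-1/2}\log N$ of $\mathcal Q$. Fix $m$, $p_1\ne p_2$ and $r_1\ne r_2$. Acceptance then forces
$$\log\frac{\pi(p_1,m,r_1)\,\pi(p_2,m,r_2)}{\pi(p_1,m,r_2)\,\pi(p_2,m,r_1)}=O(N^{-1/2}\log N).$$
In the conditional probability table of $R$, move mass $t$ from $r_2$ to $r_1$ in every row with $P=p_1$. Wherever the left side is finite, its derivative in $t$ is at least $2$. So the admissible $t$ lie in an interval of length $O(N^{-1/2}\log N)$, and Fubini's theorem finishes the proof. $\square$

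### 3.2 A threshold with one binary confounder

Let all variables take values $\pm1$, and use the means of $(P,R,PR)$ as coordinates for $\theta$. Consider the chain with $P$ uniform, $\mathbb E[M\mid P]=aP$ and $\mathbb E[R\mid M]=bM$, where $0<a,b<1$. It satisfies both conditions of [1]. Put
$$u=(1-a^2)(1-b^2),\qquad v=1-a^2b^2>u .$$
The variable $PR$ has variance $v$ and is uncorrelated with $P$ and $R$. Both $P$ and $R$ are scores. By (1), projecting $PR-ab$ onto the scores removes $(P-aM)(R-bM)$, which has variance $u$. Thus $\Sigma_q$ differs from $\operatorname{Cov}(P,R,PR)$ only in its last diagonal entry, which is $v-u$.

Let $\mathcal T$ be the model $P\to R\leftarrow H$. Take $P$ and $H$ uniform, and $\mathbb E[R\mid P,H]=abP+hH$ with $0\le h<1-ab$. This environment is matched with $q$. The centred functions orthogonal to its scores are the multiples of $PH$, whose inner products with $P$, $R$ and $PR$ are $0$, $0$ and $h$. So $\Sigma_\tau$ has the same form as $\Sigma_q$, with last entry $v-h^2$. Formula (2) becomes
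$$\gamma=\frac1{2v}\left(\sqrt u-h\sqrt{\frac{v-u}{v-h^2}}\right)_+^2 .$$

This is always below the exponent $1/2$ available against memoryless features. It vanishes exactly when
$$h^2\ge(1-a^2)(1-b^2).$$
This range is nonempty whenever $a\ne b$, because $(1-ab)^2-u=(a-b)^2$. If the prior density is bounded away from zero near such an environment, no test with locally uniform power at $q$ achieves any polynomial false-positive rate. For $a=0.9$ and $b=0.3$ we obtain:

| Confounding strength $h$ | $0$ | $0.2$ | $0.3$ | $0.416\le h<0.73$ |
|---|---|---|---|---|
| Exponent $\gamma$ | $0.093$ | $0.029$ | $0.009$ | $0$ |

For fixed $b$, we also have $\gamma\le u/(2v)\to0$ as $a\to1$. The warning in [1] about nearly deterministic consecutive states therefore applies, in this model, to every possible test.

## 4 Discussion

**Comparison with previous results.** The guarantees of [1] and of its time-series extension [6] assume faithfulness. The analyses in [3, 4, 7] measure how rarely fixed mechanisms violate it. Feedback is known to produce stable independences that mislead causal discovery [8, 9]. The closest work we know is that of Blom and Mooij [9], who show this for local causal discovery on equilibrium data. Policies that mask a conditional dependence from an auditor are studied in [10]. Theorems 2 and 3 treat all learning rules and all tests of the ordered record, and give matching rates. We know of no earlier determination of such a rate, or of the criterion $\Sigma_\tau\preceq\Sigma_q$.

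Ignorant forecasters can pass calibration tests [11] and, more generally, finite-horizon tests that accept every true process [12]. Our tests can escape this obstruction because they need only accept i.i.d. causes.

**Not a test for lagged effects.** Directed information gives the error exponent for testing whether one stationary ergodic process influences another [13]. Our true causes have independent trials, so they have no influence from one trial to the next. The evidence comes from estimating an unknown parameter, and it accumulates on the scale $\log N$.

**Origin of the techniques.** The volume argument behind (9) is Rissanen's [14]. Drawing $M_k$ from a conditional law fitted to earlier trials resembles sequential imputation [15]. The channel (4) follows Le Cam's idea of simulating one experiment from another through their Gaussian limits [16]. Sample amplification [17] poses a related offline problem. The last step of Lemma 3 is a matrix analogue of the relation between the two Wasserstein projections in convex order [18].

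**Scope.** The lower bounds also hold for any larger class of non-causes. The upper bound needs an i.i.d. environment and a learner with no knowledge of its parameters beyond the prior. It does not cover unlimited practice before the recording, or learning in the mechanisms of $P$ and $R$. When $\gamma=0$ we exclude polynomial rates, but not slower ones. Continuous variables are not treated.

**Contribution.** Under Assumptions 1–4, learning can defeat every pooled test, including the single CI test. Using the order of the trials recovers a polynomial false-positive rate, with the exact exponent (2), precisely when a true cause would reveal more than the hidden variables do about some aspect of the law of $(P,R)$.

## References

[1] A. A. Mastakouri, B. Schölkopf, D. Janzing. Selecting causal brain features with a single conditional independence test per feature. *NeurIPS*, 2019.

[2] G. F. Cooper. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery*, 1997.

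[3] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[4] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 2013.

[5] J. Robins, R. Scheines, P. Spirtes, L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 2003.

[6] A. A. Mastakouri, B. Schölkopf, D. Janzing. Necessary and sufficient conditions for causal feature selection in time series with latent common causes. *ICML*, 2021.

[7] S. Lin, C. Uhler, B. Sturmfels, P. Bühlmann. Hypersurfaces and their singularities in partial correlation testing. *Foundations of Computational Mathematics*, 2014.

[8] H. Andersen. When to expect violations of causal faithfulness and why it matters. *Philosophy of Science*, 2013.

[9] T. Blom, J. M. Mooij. Causality and independence in perfectly adapted dynamical systems. arXiv:2101.11885.

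[10] Z. Yang, S. Xiao, B. Mazaheri. Masking causality and conditional dependence. arXiv:2603.06984.

[11] D. Foster, R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[12] A. Sandroni. The reproducible properties of correct forecasts. *International Journal of Game Theory*, 2003.

[13] H. Permuter, Y.-H. Kim, T. Weissman. Interpretations of directed information in portfolio theory, data compression, and hypothesis testing. *IEEE Transactions on Information Theory*, 2011.

[14] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 1984.

[15] A. Kong, J. S. Liu, W. H. Wong. Sequential imputations and Bayesian missing data problems. *JASA*, 1994.

[16] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[17] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.

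[18] A. Alfonsi, J. Corbetta, B. Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2020.

## A Supplementary material

### A.1 The chain estimator

**Lemma 1.** *Let the $Z_k$ be i.i.d. from $q$. Uniformly over $q$ in a compact set of chains, $\Pr(|x_k|>s)\le Ke^{-cks^2}$ for constants $K,c>0$. Moreover, let $w_k\ge0$ have finite sum $w$ and satisfy $\sum_{k\le l<2k}w_l\le2$ for every $k$. Then, uniformly,*
$$\mathbb E\Big|\sum_kw_k\big(k\,x_kx_k^\top-\Sigma_q\big)\Big|=O(1+\sqrt w).$$

*Proof.* Write $\mu_k=q(1+f)$. To first order in $f$,
$$\frac{\mu_k(p,m)\,\mu_k(m,r)}{\mu_k(m)}=q(p,m,r)\big(1+\mathbb E[f\mid p,m]+\mathbb E[f\mid m,r]-\mathbb E[f\mid m]\big).$$
Conditional expectations are self-adjoint and $\hat\theta_k$ is bounded. So (1) gives
$$x_k=S_k/k+O(|\mu_k-q|^2),\qquad S_k=\sum_{i\le k}\psi_q(Z_i).$$
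In particular $|x_k|=O(|\mu_k-q|)$, and Hoeffding's inequality gives the tail bound.

Replacing $kx_kx_k^\top-\Sigma_q$ by $T_k=S_kS_k^\top/k-\Sigma_q$ costs $O(\sum_kw_kk^{-1/2})=O(1)$ in expectation. The sequence $kT_k$ is a martingale and $\mathbb E|T_k|^2=O(1)$. Hence $\mathbb E\langle T_k,T_l\rangle=O(k/l)$ for $k\le l$. Summing over dyadic ranges of $l$ gives $\mathbb E|\sum_kw_kT_k|^2=O(w)$. $\square$

### A.2 A smoothed central limit bound

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent vectors of fixed dimension with $|\xi_i|\le K/\sqrt n$. Let $\zeta$ be an independent Gaussian vector with covariance at least $\delta\,\mathrm{Id}$. Then the density of $\sum_i\xi_i+\zeta$ is uniformly within $O_{K,\delta}(n^{-1/2})$ of the Gaussian density with the same mean and covariance.*

*Proof.* We use Lindeberg's replacement. The density at $z$ is $\mathbb E\,\varphi_\zeta(z-\sum_i\xi_i)$, where the density $\varphi_\zeta$ of $\zeta$ has bounded third derivatives. Replace the $\xi_i$ one at a time by independent Gaussian vectors with the same first two moments. By Taylor's formula, each replacement changes the expectation by $O(n^{-3/2})$. $\square$

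### A.3 The matrix inequality

**Lemma 3.** *Suppose that $\Sigma_{q_0}=\mathrm{Id}$, and let $\gamma=\gamma(q_0,\tau_0)$. For every $\varepsilon>0$ there is a finite family of pairs $(\Pi,B)$ such that the functions (10) satisfy $\max g_{\Pi,B}(W)\ge\gamma-\varepsilon$ for all $W$.*

*Proof.* Take $L=A_{q_0}^{1/2}$ and $L'=A_{\tau_0}^{1/2}$. We first find, for each $W$, a pair with $g_{\Pi,B}(W)\ge\gamma$.

Suppose that some column of $W$ is outside the range of $L'$. Then some $B$ has $L'B=0$ and $\langle B,W\rangle>0$. Taking $\Pi=0$ and a large multiple of $B$ suffices.

Otherwise, write $W=-L'\Xi$ with the columns of $\Xi$ in the range of $L'$, and choose $B$ with $L'B=-\Xi$. Then $L'\Gamma=L'\Pi-\Xi(\mathrm{Id}-\Pi)$. Substituting into (10) gives
$$g_{\Pi,B}(W)=\tfrac12|\Xi|^2+\tfrac12\operatorname{tr}(\Pi D),\qquad D=L^\top L-(L'+\Xi)^\top(L'+\Xi).$$
Let $\Pi$ project onto the positive eigenspaces of $D$, so that $\operatorname{tr}(\Pi D)=\operatorname{tr}D_+$. Since $L^\top L\preceq(L'+\Xi)^\top(L'+\Xi)+D_+$, fact (3) gives a contraction $(C_1\ C_2)$ with
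$$L=C_1(L'+\Xi)+C_2D_+^{1/2}.$$
The block $C_1$ is itself a contraction, so
$$2\gamma\le|L-C_1L'|^2=|C_1\Xi+C_2D_+^{1/2}|^2\le|\Xi|^2+\operatorname{tr}D_+=2g_{\Pi,B}(W).$$

It remains to make the family finite. The pairs with $\Pi=0$ and $B$ a signed matrix unit cover all $W$ having an entry of sufficiently large absolute value. The remaining $W$ lie in a compact set, which is covered by finitely many of the open sets $\{g_{\Pi,B}>\gamma-\varepsilon\}$. $\square$

### A.4 No arrow backwards in time

The learners of Theorems 1 and 2 satisfy
$$g_k(m\mid X_k):=\Pr(M_k=m\mid X_{1:k},M_{1:k-1})\ge\epsilon \tag{11}$$
for some $\epsilon>0$ that does not depend on $k$ or $N$. In Theorem 1 this follows from the coin of probability $1/2$. In Theorem 2 it follows, for fixed $\delta$, from the marks.

**Lemma 4.** *A learner satisfying (11) can be replaced by one that reads, in trial $k$, only the earlier trials, $P_k$, $H_k$ and one additional noisy hidden cause $H_k^\circ$ of $R_k$. The joint law of $\tau$ and all $(X_k,M_k)$ is unchanged, and the added parameters have a density.*

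*Proof.* Let $H^\circ$ have the same alphabet as $R$. Independently of $\tau$, draw a kernel $T(h^\circ\mid p,r,h)$ uniformly among those with $T(r\mid p,r,h)\ge1-\epsilon/4$ for all $p,r,h$. Let the $(X_k,H_k^\circ)$ be i.i.d. from $\tau T$. This law is almost surely positive, and it can be generated in the temporal order $(P,H)$, $H^\circ$, $R$.

Let $\bar T$ be the posterior mean of $T$ given the earlier trials. The likelihood factorises, so conditioning also on $\tau$ does not change $\bar T$. For fixed $(p,h)$, regard $\bar T$ and $g_k$ as stochastic matrices with rows indexed by $r$. In the maximum row-sum norm, $\|\bar T-\mathrm{Id}\|\le\epsilon/2$, and hence $\|\bar T^{-1}-\mathrm{Id}\|\le\epsilon$. By (11), the matrix $\bar T^{-1}g_k$ is nonnegative, and its rows sum to one.

Draw $M_k$ from row $H_k^\circ$ of this matrix. Given $\tau$, the earlier trials and $X_k$, its law is row $R_k$ of $\bar T\bar T^{-1}g_k=g_k$. Induction on $k$ finishes the proof. $\square$
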